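# Necessary and sufficient conditions for the stability of multiplicative update algorithms and application to non-negative matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badeau, Bertin and Vincent proved that a local minimum with a positive definite reduced Hessian is asymptotically stable for multiplicative updates, provided that all variables are updated at once and that the exponent step size lies below a bound $\eta^\star$. We replace this sufficient condition by a necessary and sufficient one, which covers degenerate minima, non-isolated minima, alternating updates and step sizes beyond $\eta^\star$. For an analytic objective function and all but finitely many step sizes, a fixed point with non-zero denominators is Lyapunov stable if and only if it is a local minimum and an explicit spectral radius is lower than 1. In that case the whole Hellinger length of a nearby trajectory is at most proportional to its initial distance. For unsupervised non-negative matrix factorization (NMF) with the β-divergence, we find for every real β the exact range of step sizes for which all regular local minima are stable.

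**Index Terms.** Non-negative matrix factorization, multiplicative update algorithms, Lyapunov methods, alternating updates, Łojasiewicz inequality.

## I. INTRODUCTION

Non-negative matrix factorization (NMF) approximates a non-negative $F\times T$ matrix $V$ by a product $WH$ of non-negative matrices of dimensions $F\times K$ and $K\times T$. The problem is *supervised* when $W$ is given, and *unsupervised* when both factors are unknown. It is commonly solved by the multiplicative updates of Lee and Seung [17], whose ratios may be raised to a power $\eta>0$ that acts as a step size.

Several lines of work address the behavior of these algorithms:

- Monotonicity results are given in [9], [17], and modified or regularized updates are known to approach stationary points [18], [20], [21]. For the supervised Kullback-Leibler problem, Iusem [11] proved global convergence for $\eta\le1$, and a local result in the over-relaxed case.
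- Badeau, Bertin and Vincent [4] studied the stability of local minima. Their main result [4, Proposition 12] gives asymptotic stability for $\eta\in\,]0,\eta^\star[$, under a positive definiteness assumption and for simultaneous updates. Neither hypothesis holds in unsupervised NMF, where they proved instability for $\eta>2$ and left $\eta\in\,]0,2]$ undecided.
- The stable equilibria of an analytic gradient flow are its local minima [1]. Discrete counterparts assume a sufficient decrease of the objective function [2], [3], or a small enough step size [13]. Recently, Chen and So [6] used a square reparameterization to prove the convergence of entropic mirror descent up to the boundary, again with step sizes that ensure descent (see also [5]).

In this paper we characterize the stable fixed points of simultaneous and alternating multiplicative updates. Besides removing the hypotheses of [4], the result differs from the available descent theory in two respects:

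- *No descent is required.* The criterion holds for all step sizes outside a finite set. For alternating updates, $\eta^\star$ is not the true threshold, and the stable step sizes need not even form an interval.
- *The estimate does not depend on the degeneracy.* The usual argument [2], [3] bounds the length of a trajectory by a power of its initial distance, and this power deteriorates with the Łojasiewicz exponent. We obtain the power 1 in the Hellinger distance at every stable point.

Section II introduces the algorithms. The stability criterion is established in section III and applied to NMF in section IV. Section V shows by examples that its hypotheses are needed, and section VI concludes. The longer proofs are in the Appendix.

## II. THEORETICAL BACKGROUND

### A. Multiplicative update algorithms and NMF

Let $\widehat V=WH$. The NMF objective function is $J=\sum_{f,t}d_\beta(v_{ft}|\hat v_{ft})$, where
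$$d_\beta(v|\hat v)=\frac{v^\beta+(\beta-1)\hat v^\beta-\beta v\hat v^{\beta-1}}{\beta(\beta-1)},$$
extended by continuity to $\beta\in\{0,1\}$. Its gradient with respect to $H$ is $p^h-m^h$, with
$$p^h_{kt}=\sum_f w_{fk}\hat v_{ft}^{\beta-1},\qquad m^h_{kt}=\sum_f w_{fk}v_{ft}\hat v_{ft}^{\beta-2}.$$
The terms $p^w$ and $m^w$ are defined symmetrically. Unsupervised NMF alternates the updates
$$W\leftarrow W\otimes(m^w/p^w)^\eta,\qquad H\leftarrow H\otimes(m^h/p^h)^\eta, \tag{1}$$
and supervised NMF uses the second one only. The product $\otimes$, the ratios and the powers are entrywise, as are square roots of vectors below.

### B. General multiplicative update algorithms

We now consider an arbitrary objective function $J$ near a point $x\in\mathbb R^n_+$.

**Assumption 1.** In a neighborhood of $x$ in $\mathbb R_+^n$, $J$ is twice continuously differentiable and $\nabla J=p-m$, where $p$ and $m$ are continuous and non-negative. Moreover, $p_i(x)>0$ for all $i$.

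This is weaker than the assumptions of [4], where $p$ and $m$ are continuously differentiable and $m(x)$ is also positive.

**Assumption 2.** $J$ extends to a real analytic function near $x$.

**Definition 1** (Multiplicative mapping)**.** Let $\{1,\dots,n\}$ be partitioned into $B$ ordered blocks, and let $\eta>0$. The mapping $\phi$ visits each block once. On each visit it applies
$$y_i\leftarrow y_i\,(m_i(y)/p_i(y))^\eta \tag{2}$$
simultaneously to all indices of the block, using the current value of $y$. The algorithm is $x^{(j+1)}=\phi(x^{(j)})$.

Supervised NMF corresponds to $B=1$ and unsupervised NMF to $B=2$. The fixed points near $x$ are the solutions of $y\otimes\nabla J(y)=0$, and they include the local minima.

## III. STABILITY ANALYSIS OF MULTIPLICATIVE UPDATES

Throughout this section, $x$ is a fixed point satisfying Assumption 1, and $\|\cdot\|$ is the Euclidean norm.

### A. Stability definitions

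**Definition 2.** The point $x$ is *Lyapunov stable* if, for every neighborhood of $x$, all trajectories starting in $\mathbb R^n_+$ close enough to $x$ remain in that neighborhood. Otherwise it is *unstable*. It is *asymptotically stable* if it is Lyapunov stable and all trajectories starting close enough converge to $x$.

A non-isolated minimum cannot be asymptotically stable. The following property is a quantitative substitute.

**Definition 3.** The point $x$ is *strongly stable* if there is $C>0$ such that, for all $x^{(0)}\in\mathbb R^n_+$ close enough to $x$,
$$\sum_{j\ge0}\big\|\sqrt{x^{(j+1)}}-\sqrt{x^{(j)}}\big\|\le C\,\big\|\sqrt{x^{(0)}}-\sqrt x\big\|. \tag{3}$$

Strong stability implies Lyapunov stability, the convergence of nearby trajectories, and
$$\sup_j\|x^{(j)}-x\|\le C'\|x^{(0)}-x\|^{1/2}. \tag{4}$$

### B. Lyapunov's first (indirect) method

Let $P$ be the symmetric matrix indexed by $\{i:x_i>0\}$, with entries
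$$P_{il}=\sqrt{\frac{x_i}{p_i(x)}}\;\frac{\partial^2J}{\partial x_i\partial x_l}(x)\;\sqrt{\frac{x_l}{p_l(x)}}.$$
At a local minimum, $P$ is positive semi-definite. We write $P^{bb'}$ for its blocks and $L$ for its strictly block lower triangular part. Define
$$\eta^\star=\frac{2}{\max_b\lambda_{\max}(P^{bb})},\qquad \Theta(\eta)=I-(I/\eta+L)^{-1}P, \tag{5}$$
with $\eta^\star=+\infty$ if no diagonal block has a positive eigenvalue. At a local minimum, $\eta^\star$ is the bound of [4, equations (13) and (28)].

The matrix $\Theta(\eta)$ fixes exactly the vectors of $\ker P$. It therefore induces a linear map $\overline\Theta(\eta)$ on the quotient by $\ker P$.

**Definition 4.** The *reduced spectral radius* $\rho(\eta)$ is the spectral radius of $\overline\Theta(\eta)$, or 0 if the quotient is trivial. A step size $\eta>0$ is *critical* if $\rho(\eta)=1$.

Thus $\rho(\eta)$ is computed by deleting $\dim\ker P$ copies of the eigenvalue 1 from the spectrum of $\Theta(\eta)$.

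**Proposition 1.**

1. *If $P$ is positive semi-definite and $\eta\in\,]0,\eta^\star[$, then $\rho(\eta)<1$.*
2. *Let $B\le2$. If $\rho(\eta)\le1$, then $P$ is positive semi-definite. If $\rho(\eta)<1$, the bilinear form $u^T(I/\eta+L)v$ is symmetric and positive definite on $\ker P$.*
3. *If $B\le2$, there are at most $4(\operatorname{rank}P)^2$ critical step sizes.*
4. *Let $B=2$, let $P$ be positive semi-definite, and let $\lambda_{\max}(P^{11})<\lambda_{\max}(P^{22})$. If $P^{12}e\ne0$ for every leading eigenvector $e$ of $P^{22}$, then $\rho<1$ in a neighborhood of $\eta^\star$.*

Assertion 1 is classical for linear iterations [14]. Assertion 2 is what will replace the descent property beyond $\eta^\star$.

**Proposition 2.** *If $\rho(\eta)>1$, or if $\nabla_iJ(x)<0$ for some $i$, then $x$ is unstable.*

Propositions 1 and 2 are proved in Appendix A.

### C. Lyapunov's second (direct) method

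As in [6], we substitute $y=z\otimes z$. Let
$$\bar z=\sqrt x,\qquad \tilde J(z)=J(z\otimes z)-J(x),\qquad g=\nabla\tilde J(z),\qquad A=\nabla^2\tilde J(\bar z).$$
Update (2) becomes $z_i\leftarrow z_i(m_i/p_i)^{\eta/2}$, which is defined on a full neighborhood of $\bar z$ in $\mathbb R^n$. We denote by $z^+=z+d$ the image of $z$ after all blocks have been visited.

**Lemma 3.** *There is an invertible matrix $M$ such that, with $u=-M^{-1}g$, $\tilde\Theta=I-M^{-1}A$ and $Q=M+M^T-A$, we have, as $z\to\bar z$,*
$$d=u+o(\|u\|),\qquad u^+=\tilde\Theta u+o(\|u\|),\qquad \tilde J(z^+)-\tilde J(z)=-\tfrac12u^TQu+o(\|u\|^2). \tag{6}$$
*The matrices $M$ and $A$ do not couple the positive coordinates of $x$ with the zero ones. On the positive coordinates,*
$$A=\Sigma P\Sigma,\qquad M=\Sigma(I/\eta+L)\Sigma,\qquad\text{where }\Sigma=\operatorname{diag}\big(2\sqrt{p_i(x)}\big).$$
*On the zero coordinates both are diagonal, with $A_{ii}=2\nabla_iJ(x)$, $M_{ii}>0$, $Q_{ii}>0$ and $\tilde\Theta_{ii}=(m_i(x)/p_i(x))^{\eta/2}$.*

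For $\eta>\eta^\star$, the matrix $Q$ has a negative eigenvalue, so $J$ need not decrease. We correct $J$ by a term depending on its gradient, a device familiar from second order gradient systems [10].

**Lemma 4.** *Suppose that one of the following holds:*

- *(I) $\eta<\eta^\star$;*
- *(II) $B\le2$, $\rho(\eta)<1$ and $\nabla J(x)\ge0$.*

*Then there are a positive semi-definite matrix $R$ and $c>0$ such that $E(z)=\tilde J(z)+g^TRg$ satisfies*
$$E(z^+)\le E(z)-c\|g\|^2 \tag{7}$$
*near $\bar z$. Moreover, $E\ge0$ near $\bar z$ if and only if $x$ is a local minimum of $J$.*

Lemmas 3 and 4 are proved in Appendix B. They lead to the main result.

**Theorem 5.** *Let $x$ be a fixed point satisfying Assumption 1, let $B\le2$, and let $\eta>0$ be any step size other than the finitely many critical ones.*

*(a) The point $x$ is asymptotically stable if and only if it is a local minimum, it is an isolated fixed point, and $\rho(\eta)<1$.*

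*(b) Under Assumption 2, the following properties are equivalent:*

- *$x$ is Lyapunov stable;*
- *$x$ is strongly stable;*
- *$x$ is a local minimum and $\rho(\eta)<1$.*

*When the properties in (b) hold, every trajectory starting near $x$ converges to a local minimum of value $J(x)$, and $x$ is asymptotically stable if and only if it is a strict local minimum.*

Theorem 5 is proved in Appendix C.

Assertion (a) contains [4, Proposition 12]. That proposition assumes that $B=1$, that $\eta<\eta^\star$, and that the Hessian at the local minimum $x$ is positive definite on the indices where $\nabla_iJ(x)=0$. A nearby fixed point $y$ vanishes on the other indices, and satisfies $(y-x)^T(\nabla J(y)-\nabla J(x))=0$. Hence $y=x$, so $x$ is isolated, and $\rho(\eta)<1$ by Proposition 1.

Below $\eta^\star$, Lemma 4 and the standard argument of [2] also cover any number of blocks, as needed for tensor factorization.

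**Proposition 6.** *Let $B$ be arbitrary and $\eta\in\,]0,\eta^\star[$. Then $x$ is asymptotically stable if and only if it is both a local minimum and an isolated fixed point. Under Assumption 2, it is Lyapunov stable if and only if it is a local minimum.*

Proposition 6 is also proved in Appendix C.

## IV. APPLICATION TO NMF

The matrix $V$ is non-negative, and is assumed positive when $\beta\notin[1,2]$. A fixed point of (1) is called *regular* if $WH$ and the denominators of the updates are positive. The factors themselves may have zero entries and any rank. Assumptions 1 and 2 hold at a regular fixed point, so Theorem 5 applies for every $\beta\in\mathbb R$.

To obtain conditions that do not depend on the data, let
$$\eta_\beta=\frac{2}{\max(1,\ \beta-1,\ 2-\beta)}.$$
This is twice the majorization-minimization exponent of Févotte and Idier [9].

**Lemma 7.** *At a regular fixed point, $\eta^\star=2$ if $\beta\in[1,2]$, and $\eta^\star>\eta_\beta$ otherwise.*

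For local minima and $\beta\in[1,2]$, this is [4, Lemmas 13–15].

### A. Application to supervised NMF

**Proposition 8.** *Let $H$ be a regular fixed point of supervised NMF.*

1. *If $\eta<\eta^\star$, then $H$ is strongly stable if it is a local minimum, and unstable otherwise.*
2. *If $\eta>\eta^\star$, then $H$ is unstable.*
3. *Suppose that $\beta\in[1,2]$, that $W$ is positive, and that $\eta=\eta^\star=2$. Then $H$ is Lyapunov stable if and only if it is a local minimum, and it is never asymptotically stable.*

### B. Application to unsupervised NMF

**Proposition 9.** *Let $(W,H)$ be a regular fixed point of unsupervised NMF.*

1. *If $\eta<\eta^\star$, then $(W,H)$ is strongly stable if it is a local minimum, and unstable otherwise.*
2. *If $\eta\ge2$, then $(W,H)$ is unstable.*

*In particular, for $\beta\in[1,2]$ and any $\eta>0$, $(W,H)$ is Lyapunov stable if and only if it is a local minimum and $\eta<2$.*

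For $\beta\in[1,2]$, this decides the whole range left open by [4, Proposition 17]. For the other values of $\beta$, Theorem 5 decides all but finitely many step sizes, and the bound of Lemma 7 cannot be improved.

**Proposition 10.** *Let $\beta\notin[1,2]$.*

1. *In both supervised and unsupervised NMF, all regular local minima of all problems are Lyapunov stable if and only if $\eta\le\eta_\beta$.*
2. *Some regular local minima of unsupervised NMF are strongly stable for step sizes greater than their bound $\eta^\star$.*

Consequently, the standard updates ($\eta=1$) are stable at every regular local minimum of every problem if and only if $\beta\in[0,3]$. The results of this section are proved in Appendix D.

## V. EXAMPLES

In the following examples, $m=p-\nabla J$, and all functions are considered near $x$.

### A. The stable step sizes need not form an interval

Let $J(y)=\frac12(y_1+y_2-1)^2$ and $p_1=p_2=y_1+y_2$, with two blocks. Consider a minimum such that $x_1+x_2=1$ and $x_1x_2=1/9$. Then $\eta^\star=9-3\sqrt5\approx2.29$, and
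$$\rho(\eta)=|(1-\eta x_1)(1-\eta x_2)|=|1-\eta+\eta^2/9|.$$
Hence $x$ is strongly stable for $\eta\in\,]0,3[\,\cup\,]6,9[$, and unstable for $\eta\in\,]3,6[\,\cup\,]9,+\infty[$.

### B. The exponent 1/2 in (4) is optimal

Let $x=(1,0)$, $v=y_1-1$, $e=y_2-v^2$, $J=e^2/2$, $p=(2,N)$ with $N\geq1$, and $B=\eta=1$. Here $P=0$, so $x$ is strongly stable. The updates are
$$v^+=v(1+y_1e),\qquad y_2^+=y_2(1-e/N).$$
Start from $v=y_2=\delta$, with $\delta>0$ small. Since $e^+=e(1+o(1))$, the quantity $e$ stays positive, and so $y_2v^{4/N}$ is non-decreasing. The limit satisfies $e=0$, hence $v\ge\delta^{(N+4)/(2N+4)}$. This exponent tends to $1/2$ as $N\to\infty$.

### C. The criterion fails for three blocks

Let $x=(1,1,1)$, $v=y-x$, $s=v_1+v_2+v_3$, $S=\operatorname{diag}(2,1,1)$ and $p=(4,1,1)$. Take three scalar blocks and $\eta=4$. The function
$$J=\tfrac12s^2+\tfrac14(v^TSv)^2$$
has a strict minimum at $x$, and $\rho(\eta)=\prod_i|1-\eta/p_i|=0$. We show that $x$ is nevertheless unstable.

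The increment $d$ of $v$ satisfies $Md=-\nabla J+O(\|v\|\|d\|)$, where $M$ is lower triangular, with diagonal $(1,\frac14,\frac14)$ and ones below it. Hence $s^+=O(\|v\||s|+\|v\|^3)$. For $C_0$ large, the set $|s|\le C_0\|v\|^3$ is therefore invariant near $x$, and $d=O(\|v\|^3)$ on it.

Let $U$ have columns $(0,1,-1)$ and $(2,-1,-1)$. On this set, the vector $u=U^TMv$ has a norm comparable to $\|v\|$, and
$$u^+-u=(v^TSv)Zu+O(\|v\|^4),\qquad Z=-(U^TSU)(U^TMU)^{-1}=\begin{bmatrix}-12&8\\-40&20\end{bmatrix}.$$
The eigenvalues of $Z$ are $4\pm8\mathrm i$, so $Z^TX+XZ=I$ has a positive definite solution $X$. The quantity $u^TXu$ then increases by at least $c(u^TXu)^2$ per iteration, which proves instability.

The converse implication fails too. For $J=\frac12s^2-\frac\varepsilon2v^TSv$, the point $x$ is a saddle. The Jacobian has eigenvalues $O(\varepsilon)$ and $1-\varepsilon(4\pm8\mathrm i)+o(\varepsilon)$, so this saddle is exponentially stable for small $\varepsilon>0$. Both arguments persist for $\eta$ in an open interval around 4.

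### D. The other hypotheses

*Critical step sizes.* Let $n=\eta=1$, $v=y-1$, $J=v^2/2$ and $p=y/(2\mp v^2)$. Then $v^+=-v\pm v^3$. The minimum is asymptotically stable for one sign and unstable for the other, although $J$ and $P$ are the same.

*Analyticity.* In the spirit of [1], let $n=p=1$, $v=y-1$ and $J=\exp(-1/v^2)\sin(1/v)$. Near $x=1$, the mapping $\phi$ is increasing, and its fixed points accumulate at $x$ from both sides. Thus $x$ is Lyapunov stable without being a local minimum.

*Positive denominators.* For $\beta=2$, $K=1$ and $V=\operatorname{diag}(2,1)$, consider the global minimum $W=(1,0)^T$, $H=(2,0)$. At nearby positive points, $w_2^+=w_2^{1-\eta}(h_2/\|H\|^2)^\eta$. For every $\eta>1$, this is unbounded as $w_2\to0$.

## VI. CONCLUSIONS

For simultaneous or alternating multiplicative updates on an analytic objective function, stability is decided by local minimality and one reduced spectral radius, except at finitely many step sizes. Outside these exceptions, Lyapunov stability always comes with the linear length estimate (3). For unsupervised NMF with $\beta\in[1,2]$, the classification of regular fixed points is complete for all $\eta>0$.

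Three situations are not covered in general: critical step sizes, vanishing denominators, and three or more blocks with $\eta\ge\eta^\star$. Section V shows that each of them would require a different criterion.

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Lyapunov's first method

*Proof of Proposition 1:*

1) Let $Q_0=2I/\eta-\operatorname{diag}(P^{11},\dots,P^{BB})$. For any vector $v$, the vector $d=\Theta v-v$ satisfies $Pv=-(I/\eta+L)d$. Therefore
$$(\Theta v)^TP(\Theta v)-v^TPv=-d^TQ_0d. \tag{8}$$
If $\eta<\eta^\star$, then $Q_0$ is positive definite, and $d\ne0$ for $v\notin\ker P$. So $\overline\Theta$ is a strict contraction for the norm induced by $P$.

2) A number $\lambda\neq0$ is an eigenvalue of $\Theta$ if and only if $(\lambda-1)(I/\eta+L)+P$ is singular. Dividing the second block row of this matrix by $\lambda$ gives
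$$\mathcal N(\lambda)=P+(\lambda-1)\begin{bmatrix}I/\eta&0\\0&(I/\eta-P^{22})/\lambda\end{bmatrix}, \tag{9}$$
which is symmetric for real $\lambda$. Empty blocks are allowed.

As $\lambda\to+\infty$, the first diagonal block of $\mathcal N(\lambda)$ grows like $\lambda I/\eta$, the second tends to $I/\eta$, and the other blocks are constant. So $\mathcal N(\lambda)$ is positive definite for large $\lambda$. If $\rho(\eta)\le1$, it is non-singular on $]1,+\infty[$, hence positive definite on this whole interval. Thus $P=\mathcal N(1)$ is positive semi-definite.

For $u,v\in\ker P$, we have $P^{21}v_1=-P^{22}v_2$, and so
$$\lim_{\lambda\downarrow1}\frac{u^T\mathcal N(\lambda)v}{\lambda-1}=\frac{u^Tv}{\eta}-u_2^TP^{22}v_2=u^T(I/\eta+L)v.$$
This form is therefore symmetric and positive semi-definite on $\ker P$. Suppose that it has a null vector $v\ne0$. Then $(I/\eta+L)v$ is orthogonal to $\ker P$, so it equals $Pw$ for some $w\notin\ker P$. Hence $\Theta w=w-v$, and 1 is an eigenvalue of $\overline\Theta$. This is impossible if $\rho(\eta)<1$.

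3) If a critical step size exists, then $P$ is positive semi-definite by assertion 2. Since $L^2=0$, we have $\Theta(\eta)=I-\eta P+\eta^2LP$. Let $\Gamma(\eta)$ be the Kronecker square of $\overline\Theta(\eta)$. The polynomial $\det(I-\Gamma(\eta))$ has degree at most $4(\operatorname{rank}P)^2$, and it does not vanish on $]0,\eta^\star[$ by assertion 1. It vanishes at each critical step size, because $\overline\Theta$ then has eigenvalues $\lambda,\bar\lambda$ with $\lambda\bar\lambda=1$.

4) At $\eta=\eta^\star$, the matrix $Q_0$ is positive semi-definite. Its kernel consists of the vectors $(0,e)$ with $e$ in the leading eigenspace of $P^{22}$. By (8), $\rho(\eta^\star)\le1$.

Suppose that equality holds. Let $v$ represent a complex eigenvector of $\overline\Theta$ whose eigenvalue has modulus 1. Applying the Hermitian version of (8) to $v$ and $\Theta v$ shows that $d=\Theta v-v\neq0$ and $\Theta d$ both lie in $\ker Q_0$. But if $d=(0,e)$, the first block of $\Theta d$ is $-\eta P^{12}e\ne0$. This contradiction gives $\rho(\eta^\star)<1$, and $\rho$ is continuous. ∎

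*Proof of Proposition 2:* If $\nabla_iJ(x)<0$, then $x_i=0$ and $m_i/p_i\ge1+c$ near $x$. Any positive value of this coordinate grows geometrically until the trajectory leaves a fixed neighborhood.

Suppose now that $\rho(\eta)>1$. The face $\{y:y_i=0\text{ whenever }x_i=0\}$ is invariant, and $x$ lies in its relative interior. On this face, (2) reads
$$y_i\leftarrow y_i-\big(\eta x_i/p_i(x)+o(1)\big)\nabla_iJ(y).$$
The restriction of $\phi$ is thus differentiable at $x$, with a Jacobian similar to $\Theta(\eta)$. The conclusion follows from the classical theorem [16] that the origin is unstable for $v\mapsto\Theta v+o(\|v\|)$ when $\Theta$ has an eigenvalue of modulus greater than 1. ∎

### B. Lyapunov's second method

*Proof of Lemma 3:* Let $\alpha(t)=(1-t^{\eta/2})/(1-t)$, with $\alpha(1)=\eta/2$. This function is continuous and positive on $[0,+\infty[$. Since $\partial_i\tilde J=2z_i(p_i-m_i)$, the update of coordinate $i$ is exactly
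$$z_i\leftarrow z_i-\gamma_i(z)\,\partial_i\tilde J(z),\qquad \gamma_i=\frac{\alpha(m_i/p_i)}{2p_i}.$$

Let $A_L$ be the strictly block lower triangular part of $A$. When coordinate $i$ is updated, the current partial derivative is $g_i+(A_Ld)_i+o(\|d\|)$. Therefore
$$Md=-g+o(\|d\|),\qquad M=\operatorname{diag}(1/\gamma_i(\bar z))+A_L.$$
The matrix $M$ is invertible, so $d=u+o(\|u\|)$. The rest of (6) follows from the expansions
$$g^+=g+Ad+o(\|d\|),\qquad \tilde J(z^+)-\tilde J(z)=g^Td+\tfrac12d^TAd+o(\|d\|^2).$$

Finally, $A=4\operatorname{diag}(\bar z)\nabla^2J(x)\operatorname{diag}(\bar z)+2\operatorname{diag}(\nabla J(x))$. If $x_i>0$, then $\nabla_iJ(x)=0$ and $1/\gamma_i(\bar z)=4p_i(x)/\eta$. If $x_i=0$, then $\tilde\Theta_{ii}=1-\gamma_iA_{ii}=(m_i/p_i)^{\eta/2}$ and $Q_{ii}=(1+\tilde\Theta_{ii})/\gamma_i>0$. ∎

*Proof of Lemma 4:* In case (I), $Q$ equals $\Sigma Q_0\Sigma$ on the positive coordinates. It is therefore positive definite, and we take $R=0$.

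In case (II), Proposition 1 and Lemma 3 give the following three facts:

- $A$ is positive semi-definite.
- The bilinear form $v^TMv'$ is symmetric and positive definite on $\ker A$.
- The eigenvalue 1 of $\tilde\Theta$, if present, is semisimple, and the other eigenvalues have modulus lower than 1.

Hence $\mathbb R^n=\ker A\oplus\mathcal E$, where $\mathcal E=\operatorname{range}(M^{-1}A)$, and $\tilde\Theta$ has spectral radius lower than 1 on $\mathcal E$. Let $\Pi$ be the projector onto $\ker A$ along $\mathcal E$, and set
$$E(z)=\tilde J(z)+\kappa\sum_{l\ge0}\|\tilde\Theta^l(u-\Pi u)\|^2.$$
The last term is a positive semi-definite quadratic form in $g$. By (6),
$$E(z^+)-E(z)=-\tfrac12u^TQu-\kappa\|u-\Pi u\|^2+o(\|u\|^2).$$
On $\ker A$ we have $\frac12v^TQv=v^TMv$, which is positive definite. Young's inequality then gives $\frac12u^TQu\ge c\|\Pi u\|^2-C\|u-\Pi u\|^2$. So (7) holds for $\kappa$ large.

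If $x$ is a local minimum, then $E\ge\tilde J\ge0$ near $\bar z$. Suppose that it is not. Choose $\mu>0$ such that $E\le\tilde J+\|g\|^2/(2\mu)$. Since $A$ is positive semi-definite, $\tilde J(z)\ge-\frac\mu8\|z-\bar z\|^2$ on a small closed ball centered at $\bar z$.

Take $z'$ arbitrarily close to $\bar z$ with $\tilde J(z')<0$, and let $z''$ minimize $\tilde J+\frac\mu2\|\cdot-z'\|^2$ on this ball. Then
$$\tfrac\mu2\|z''-z'\|^2<-\tilde J(z'')\le\tfrac\mu8\|z''-\bar z\|^2,$$
so $\|z''-\bar z\|\le2\|z'-\bar z\|$. Thus $z''$ is interior to the ball, and $\nabla\tilde J(z'')=\mu(z'-z'')$. It follows that
$$E(z'')\le\tilde J(z'')+\tfrac\mu2\|z''-z'\|^2\le\tilde J(z')<0.\qquad∎$$

### C. Proof of the stability criterion

We use three classical facts [8], [19].

- **(F1) Łojasiewicz inequality.** If $\tilde J$ is analytic and $\tilde J(\bar z)=0$, there is $\vartheta\in[\frac12,1[$ such that $|\tilde J|^\vartheta\le C\|\nabla\tilde J\|$ near $\bar z$.
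- **(F2) Curve selection.** If $\bar z$ is in the closure of a semianalytic set, there is an analytic arc $z(t)$ with $z(0)=\bar z$ which lies in this set for small $t>0$.
- **(F3) Choice and uniform monotonicity.** A globally subanalytic family of non-empty sets has a globally subanalytic selection. For a globally subanalytic function of $(r,t)\in\mathbb R^2$, there is $N_0$ such that, for every $r$, at most $N_0$ points cut its domain in $t$ into open intervals on which it is $C^1$ and monotone.

Under Assumption 2, (F1) and the definition of $E$ imply
$$|E|^\vartheta\le C\|g\|\quad\text{near }\bar z. \tag{10}$$

The next lemma uses a standard argument on arcs, as in [15].

**Lemma 11.** *If $x$ is a local minimum satisfying Assumption 2, then for every $\varepsilon>0$ we have $(z-\bar z)^Tg\ge-\varepsilon\|z-\bar z\|\|g\|$ near $\bar z$.*

*Proof:* Otherwise, (F2) gives an arc on which the opposite strict inequality holds. The unit vectors along $z(t)-\bar z$ and $\dot z(t)$ have the same limit as $t\downarrow0$. Hence $\frac{d}{dt}\tilde J(z(t))<0$ for small $t>0$, which contradicts local minimality. ∎

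The following lemma compares the iterates with a curve of minimal gradient, following an idea used for flows in [7] (see [12] for discrete length estimates). What matters here is that the bound is linear in the radius.

**Lemma 12.** *Suppose that Assumption 2 and the hypotheses of Lemma 4 hold. There is $C$ such that, for all small $r$, consecutive iterates contained in the closed ball $\mathcal B_r$ of center $\bar z$ and radius $r$ have total length at most $Cr$.*

*Proof:* The function $E$ is analytic, and $\|\nabla E\|\le C\|g\|$. By (6) and (7), each non-zero step strictly decreases $E$, and
$$E(z)-E(z^+)\ge c\|d\|\big(\|\nabla E(z)\|+\|\nabla E(z^+)\|\big). \tag{11}$$

For $t$ in the interval $E(\mathcal B_r)$, let $\psi_r(t)$ be the minimum of $\|\nabla E\|$ on $\mathcal B_r\cap\{E=t\}$. By (F3), we can select a minimizer $\zeta_r(t)$ that is globally subanalytic in $(r,t)$. Again by (F3), at most $N_0$ points, with $N_0$ independent of $r$, cut $E(\mathcal B_r)$ into intervals on which $\psi_r$ and all coordinates of $\zeta_r$ are $C^1$ and monotone.

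Differentiating $E(\zeta_r(t))=t$ gives $1\le\psi_r\|\dot\zeta_r\|$. Each coordinate of $\zeta_r$ varies by at most $2r$ on each interval. Therefore
$$\int_{E(\mathcal B_r)}\frac{dt}{\psi_r(t)}\le2n(N_0+1)r.$$

Consider a non-zero step. If $[E(z^+),E(z)]$ contains no cutting point, monotonicity gives $\psi_r\le\|\nabla E(z)\|+\|\nabla E(z^+)\|$ on this interval. Then (11) yields $c\|d\|\le\int_{E(z^+)}^{E(z)}dt/\psi_r(t)$. The intervals of different steps have disjoint interiors, so these steps have total length $O(r)$. There are at most $2N_0$ other non-zero steps, each of length at most $2r$. ∎

*Proof of Theorem 5 and Proposition 6:* In Theorem 5, suppose first that $\rho(\eta)>1$ or that $\nabla J(x)$ has a negative entry. Then $x$ is unstable by Proposition 2, and the stated conditions fail as well. We may therefore assume that case (II) of Lemma 4 holds. In Proposition 6, case (I) holds.

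*Step 1: asymptotic stability.* If $x$ is a local minimum and an isolated fixed point, then $g\neq0$ on a punctured neighborhood of $\bar z$. Since a zero of the non-negative function $\tilde J$ is a critical point, $E\ge\tilde J>0$ there. By (7), $E$ is a strict Lyapunov function, so $x$ is asymptotically stable.

Conversely, an asymptotically stable point is an isolated fixed point. Along nearby trajectories $E$ is non-increasing and tends to 0, so $E\ge0$ near $\bar z$. By Lemma 4, $x$ is a local minimum.

From now on, Assumption 2 holds. By (F1), all fixed points near $x$ have value $J(x)$. A local minimum is therefore strict if and only if it is an isolated fixed point.

*Step 2: non-minima are unstable.* If $x$ is not a local minimum, Lemma 4 provides $z^{(0)}$ arbitrarily close to $\bar z$ with $E(z^{(0)})<0$. As long as the trajectory stays in a fixed small ball, (7) and (10) show that $E$ decreases by at least $c|E(z^{(0)})|^{2\vartheta}$ per iteration. Since $E$ is bounded on this ball, the trajectory must leave it.

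*Step 3: minima are Lyapunov stable.* Let $x$ be a local minimum, so that $E\ge0$. As in [2], concavity together with (7) and (10) gives
$$E(z)^{1-\vartheta}-E(z^+)^{1-\vartheta}\ge c\|g\|\ge c'\|d\|. \tag{12}$$
(If $E(z)=0$, then $g=0$ by (7).) By summation and induction, a trajectory starting close enough to $\bar z$ stays in the region where (12) holds, and has length at most $CE(z^{(0)})^{1-\vartheta}$.

This proves Lyapunov stability and convergence. The limit is a fixed point near $x$. It therefore has value $J(x)$, and it is a local minimum. The proof of Proposition 6 is complete.

*Step 4: strong stability in case (II).* Let $w=z-\bar z$ and $q(w)=(\Pi w)^TM\,\Pi w$. Since $A$ is injective on $\mathcal E$,
$$\|w-\Pi w\|\le C\|Aw\|\le C(\|g\|+\|w\|^2). \tag{13}$$
Since $q(w)\ge c\|\Pi w\|^2$, it follows that, near $\bar z$,
$$\|w\|^2\le C\big(q(w)+\|g\|^2\big). \tag{14}$$

We have $v^TMv'=0$ for $v\in\ker A$ and $v'\in\mathcal E$. Using this identity, the symmetry of $M$ on $\ker A$, and (6), we get
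$$q(w+d)-q(w)=2(\Pi w)^TMd+q(d)=-2w^Tg+2(w-\Pi w)^Tg+q(d)+o(\|w\|\|d\|).$$
The norms of $d$ and $g$ are comparable. By Lemma 11 and (13), for every $\varepsilon>0$ there is thus a neighborhood of $\bar z$ on which
$$q(w+d)-q(w)\le\varepsilon\|w\|\|d\|+C\|g\|^2, \tag{15}$$
with $C$ independent of $\varepsilon$.

By Step 3, a trajectory starting close enough to $\bar z$ remains in this neighborhood. Let $r=\sup_j\|w^{(j)}\|$. Lemma 12 and inequality (7) give
$$\sum_j\|d^{(j)}\|\le Cr,\qquad\sum_j\|g^{(j)}\|^2\le CE(z^{(0)})\le C\|w^{(0)}\|^2.$$
Summing (15) and using (14), we obtain
$$r^2\le C\|w^{(0)}\|^2+C\varepsilon r^2,$$
with $C$ still independent of $\varepsilon$. Choosing $C\varepsilon\le\frac12$ yields $r\le C\|w^{(0)}\|$. The length of the trajectory is therefore at most $C\|w^{(0)}\|$, which is (3). ∎

### D. Application to NMF

*Proof of Lemma 7:* Consider a non-zero perturbation $\delta_{kt}=h_{kt}s_{kt}$ of $H$. The corresponding Rayleigh quotient of the $H$ block of $P$ is $((\beta-1)X+(2-\beta)Y)/S$, where
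$$X=\sum_{f,t}\hat v_{ft}^{\beta-2}(W\delta)_{ft}^2,\qquad Y=\sum_{f,t}v_{ft}\hat v_{ft}^{\beta-3}(W\delta)_{ft}^2,\qquad S=\sum_{k,t}h_{kt}p^h_{kt}s_{kt}^2.$$
The Cauchy-Schwarz inequality gives
$$(W\delta)_{ft}^2\le\hat v_{ft}\sum_kw_{fk}h_{kt}s_{kt}^2. \tag{16}$$
Since $H\otimes p^h=H\otimes m^h$ at a fixed point, we get $0\le X,Y\le S$, with $X=Y=S$ for constant $s$. For $\beta\in[1,2]$, the largest quotient is thus 1.

For $\beta\notin[1,2]$, one of the two coefficients is negative, and $X$ and $Y$ vanish together because $V$ is positive. The quotient is then strictly lower than $\max(\beta-1,2-\beta)$. The $W$ block is treated in the same way. ∎

If $\eta<\eta^\star$, Proposition 1 shows that $\rho(\eta)<1$ when $P$ is positive semi-definite, and that $\rho(\eta)>1$ otherwise. Assertion 1 of Propositions 8 and 9 therefore follows from Theorem 5.

*Proof of Proposition 8:* If $\eta>\eta^\star$, the matrix $\Theta=I-\eta P$ has an eigenvalue lower than $-1$, and Proposition 2 applies.

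Consider assertion 3. By convexity, a fixed point which is not a minimum has a negative partial derivative, so it is unstable. Now let $H$ be a minimum. Its columns evolve independently, so we treat a single column $\bar h$. The identity $\phi(\tau h)=\phi(h)/\tau$, valid for $\tau>0$, produces cycles of period 2 on the ray of $\bar h$. This rules out asymptotic stability.

Let $\sigma(h)=h^Tm(h)/h^Tp(h)$. This smooth function satisfies $\sigma(\bar h)=1$ and $\sigma(\tau h)=\sigma(h)/\tau$. Moreover,
$$\tfrac{d}{d\tau}J(\tau h)=\tau^{\beta-2}(\tau-\sigma(h))\,h^Tp(h),$$
so $\sigma(h)h$ minimizes $J$ on the ray of $h$.

Since $W$ is positive, equality in (16) forces $s$ to be constant on the support of $\bar h$. The leading eigenvalue 1 of $P$ is thus simple, and $Q$ is positive semi-definite with kernel $\mathbb R\bar z$. At a point where $\sigma=1$, we have $z^Tg=0$, hence $\bar z^TMu=o(\|u\|)$. As $\bar z^TM\bar z>0$, this implies $u^TQu\ge c\|u\|^2$ at such points near $\bar z$.

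Define the normalized iterates
$$y^{(0)}=\sigma(h^{(0)})h^{(0)},\qquad y^{(j+1)}=\sigma_j\,\phi(y^{(j)}),\qquad\text{where }\sigma_j=\sigma(\phi(y^{(j)})).$$
They satisfy $\sigma(y^{(j)})=1$. Let $g^{(j)}$ be the gradient of $\tilde J$ at $\sqrt{y^{(j)}}$. By (6), $\sigma_j=1+O(\|g^{(j)}\|)$. Each normalized step therefore has length $O(\|g^{(j)}\|)$, and it decreases $\tilde J$ by at least $c\|g^{(j)}\|^2$.

Step 3 of Appendix C now applies with $E=\tilde J$. It shows that $y^{(j)}$ stays close to $\bar h$, and that $\sum_j\|g^{(j)}\|\to0$ as $h^{(0)}\to\bar h$. Finally, $h^{(j)}=\tau_jy^{(j)}$ with $\tau_{j+1}=1/(\tau_j\sigma_j)$. Hence
$$|\ln\tau_j|\le|\ln\sigma(h^{(0)})|+C\sum_l\|g^{(l)}\|,$$
which proves Lyapunov stability. ∎

*Proof of Proposition 9:* It remains to prove assertion 2. At the point $(e^aW,e^bH)$, all ratios $m/p$ equal $e^{-(a+b)}$ times their values at $(W,H)$. This family of points is thus invariant, with
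$$a^+=a-\eta(a+b),\qquad a^++b^+=(1-\eta)^2(a+b).$$
Start from arbitrarily small $a,b$ with $a+b\neq0$. If $\eta>2$, then $a+b$ diverges. If $\eta=2$, then $a+b$ is constant and $a$ diverges linearly. ∎

*Proof of Proposition 10:* Stability for $\eta\le\eta_\beta$ follows from Lemma 7 and Propositions 8 and 9. Now fix $\eta>\eta_\beta$, and take $K=2$.

*Supervised case.* Choose $a,b\in\,]0,1[$ with $a$ rational, and a small $\varepsilon>0$. Let the rows of $W$ be $(1-\varepsilon,\varepsilon)$, $(\varepsilon,1-\varepsilon)$ and $(\frac12,\frac12)$, in proportions $a/2$, $a/2$ and $1-a$. Define a data column $v$ by $v_f=b/a$ on the first two types of rows, and $v_f=(1-b)/(1-a)$ on the third.

At $h_0=(1,1)^T$ we have $\hat v_f=1$ and $p_k=m_k=F/2$. The matrix $P$ has eigenvalue 1 along $(1,1)$, and eigenvalue
$$\mu=(1-2\varepsilon)^2\big((\beta-1)a+(2-\beta)b\big)$$
along $e=(1,-1)^T$. The supremum of $\mu$ over the parameters is $2/\eta_\beta$, so we can arrange that $\mu>\max(1,2/\eta)$. This forces $a\ne b$. The point $h_0$ is then a strict local minimum, and it is unstable by Proposition 8. The column may be repeated to obtain any $T$.

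*Unsupervised case.* By Proposition 9, we may assume that $\eta<2$. Keep $W$, $v$ and $h_0$ as above, and let $\xi_f=1-v_f$, so that $W^T\xi=0$. Form $H$ by appending to $h_0$ both $N$ copies of $(\frac32,\frac12)^T$ and $N$ copies of $(\frac12,\frac32)^T$. In these new columns, set
$$v_{ft}=\hat v_{ft}+\hat v_{ft}^{2-\beta}\xi_f/(2N),$$
which is positive for large $N$. The matrix $G=\partial J/\partial\widehat V$ has first column $\xi$, and all its other columns equal $-\xi/(2N)$. Thus $W^TG=0$ and $GH^T=0$, so $(W,H)$ is stationary.

We check that it is a local minimum. Any nearby pair $(W',H')$ can be replaced by $(W'D,D^{-1}H')$, with $D=(W^TW')^{-1}W^TW$ close to $I$. It therefore suffices to consider perturbations with $W^T\delta W=0$. The Hessian form is
$$\sum_{f,t}d_\beta''(v_{ft}|\hat v_{ft})\,(\delta W\,h_t+W\delta h_t)_f^2+2\langle G,\delta W\,\delta H\rangle,$$
where $d''_\beta$ is the second derivative in $\hat v$. With Frobenius norms and constants independent of $N$, its terms are bounded as follows:

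- In the new columns, $d''_\beta=\hat v^{\beta-2}+O(1/N)$, and $\delta W\,h_t$ is orthogonal to $W\delta h_t$. These columns contribute at least $cN\|\delta W\|^2+c\sum_{t\ge1}\|\delta h_t\|^2$.
- The first column contributes at least $c\|\delta h_0\|^2-C\|\delta W\|^2$.
- The last term is at least $-C\|\delta W\|\|\delta H\|$.

For large $N$ the form is positive definite on these perturbations, so $(W,H)$ is a regular local minimum.

We now locate the spectrum. In the notation of the proof of Lemma 7, $Y-X=O(S/N)$ for perturbations of $W$, and also for perturbations of the new columns of $H$. Hence $\lambda_{\max}(P^{11})\le1+O(1/N)$. For large $N$, $\mu$ is the simple leading eigenvalue of $P^{22}$, with eigenvector $e$ placed in the first column. Since $p^w$ is of order $N$, we also have $P^{12}e=O(N^{-1/2})$.

Let $n_1$ be the number of entries of $W$. By (9),
$$\mathcal N(-1)=\begin{bmatrix}P^{11}-2I/\eta&P^{12}\\P^{21}&2I/\eta-P^{22}\end{bmatrix}.$$
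Since $1<2/\eta<\mu$, this matrix is negative definite on $\mathbb R^{n_1}\oplus\mathbb Re$ for large $N$. It thus has at least $n_1+1$ negative eigenvalues. As $\lambda\to-\infty$, the matrix $\mathcal N(\lambda)$ has exactly $n_1$ negative eigenvalues. It is therefore singular at some $\lambda<-1$, so $\rho(\eta)>1$ and the minimum is unstable. This proves assertion 1.

For assertion 2, take the same minimum and a row $f$ of the third type. The derivative of $\partial J/\partial w_f$ when $h_0$ moves along $e$ is $\xi_fe$, which is non-zero because $a\ne b$. Hence $P^{12}e\ne0$. By Proposition 1, assertion 4, and Theorem 5, this minimum is strongly stable for step sizes slightly greater than $\eta^\star=2/\mu$. ∎
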